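# Distributed Online Convex Optimization with Long-Term Constraints: A Short Proof of No Cumulative Violation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yang stated that a distributed primal-dual method with adaptive step sizes has $\mathcal O(T^{\max\{\beta,1-\beta/2\}})$ regret and no cumulative constraint violation. We give a short, self-contained proof from one potential inequality and a triangle inequality along a path. It needs no mixing estimate for products of weight matrices, no saddle-point argument, and no perturbation theorem. The printed algorithm requires two small corrections, and examples show that neither can be omitted. The same potential also yields $\mathcal O(\sqrt T)$ regret with no violation.

**Keywords:** distributed optimization; online optimization; long-term constraints; potential function

## 1. Introduction

In distributed online optimization (DOO), agents repeatedly choose decisions, observe private convex losses, and exchange information with their neighbors. Projecting every decision onto a complicated feasible set is expensive. Long-term constraints (LTC), introduced in [1], avoid this cost by asking only that each constraint function have a nonpositive sum over the horizon $T$.

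For a single learner, Ref. [1] enforced LTC with $\mathcal O(T^{3/4})$ regret by tightening the constraint. Jenatton et al. [2] reached $\mathcal O(T^{2/3})$ with adaptive step sizes. Other centralized algorithms achieve $\mathcal O(\sqrt T)$; see [3]. For networks, sublinear violation was obtained in [4] and reduced under Slater's condition in [5]. Zhang and Yang [6] extended the zero-violation results of [1,2] to time-varying networks. Their main result, [6, Theorem 2], is the subject of this paper.

The only proof of it that we know is the one in [6], which combines three tools:

- a saddle-point inequality with a free dual comparator, followed by a maximization over that comparator, as in [2];
- the disagreement estimate [4, Lemma 2], which rests on the geometric convergence of products of weight matrices [7] (mixing estimates are also the method of the monograph [8]);
- the perturbation bound [1, Theorem 7] for the tightened problem.

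We use none of them. Averaging lowers the agents' total squared distance to any fixed point, and the usual analysis discards this decrease. We keep it, and it pays for the disagreement between agents. The violation is then read directly from the dual update.

The ingredients have precedents. The decrease caused by averaging is the basis of [7, Lemma 1], where it serves to prove a mixing rate. Bounding differences along paths is familiar from Poincaré inequalities [9]. Our potential, the telescoping of the dual update, and the drift at a Slater point follow the centralized drift-plus-penalty analysis of Neely and Yu [10], which also retains a squared movement term. Our step is to let that term range over the links of the network, so that it replaces the consensus analysis.

This paper makes three contributions.

(1) We prove [6, Theorem 2] for every $\beta\in(0,1)$ and for the same time-varying directed networks. LTC holds for each agent separately, and the step sizes do not depend on the network.

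(2) We show that the printed statement needs two corrections, both already present in the centralized algorithm of [2]. The multipliers must be kept nonnegative, and the regularization must match the scale of the constraints.

(3) With a few more lines, we improve the regret of the same algorithm to $\mathcal O(\sqrt T)$.

Section 2 gives the setting and Section 3 the proofs. Section 4 justifies the corrections, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathcal P_{\mathcal B}$ is the projection onto $\mathcal B$, and $[a]_+=\max\{a,0\}$. Where a convex function is not differentiable, $\nabla$ denotes any subgradient. Sums over agents run over $\mathcal N=\{1,\dots,N\}$.

## 2. Problem Formulation

### 2.1. Graph Theory

In round $t$, agent $i$ gives weight $a_{ij}(t)\ge0$ to agent $j$. The pairs with positive weight are the edges of a digraph $\mathcal G_t$ on $\mathcal N$.

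**Assumption 1.** *There are $\xi>0$ and an integer $B\ge1$ such that, for every $t$:*

(1) *the matrix $(a_{ij}(t))$ is doubly stochastic;*

(2) *its diagonal entries, and all its nonzero entries, are at least $\xi$;*

(3) *the union of $\mathcal G_t,\dots,\mathcal G_{t+B-1}$ is strongly connected.*

### 2.2. DOO with LTC

Let $g=\max_{1\le s\le q}g_s$ and $\mathcal X=\{x\in\mathbf R^d: g(x)\le0\}$. Agent $i$ plays $x_i(t)$ and then learns its loss $f_{i,t}$. With $x^\star$ minimizing $\sum_{t\le T}\sum_j f_{j,t}$ over $\mathcal X$, its regret is

$$\mathrm{Reg}(i,T)=\sum_{t=1}^T\sum_j\big[f_{j,t}(x_i(t))-f_{j,t}(x^\star)\big].$$

LTC requires $\sum_{t\le T}\sum_i g_s(x_i(t))\le0$ for every $s$.

**Assumption 2.** *$\mathcal X$ lies in the ball $\mathcal B=\{x:\|x\|\le R\}$.*

**Assumption 3.** *All $f_{i,t}$ and $g_s$ are convex and differentiable, with $\|\nabla f_{i,t}\|\le G$ and $\|\nabla g_s\|\le H$ on $\mathcal B$, where $G,H>0$.*

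**Assumption 4.** *There are a point $z$ and a number $\epsilon>0$ with $g(z)\le-\epsilon$.*

Assumptions 1–3 are those of [6], which takes $H=G$. Assumption 4 of [6] bounds below the minimum of $\|\nabla g\|$ on a level set $\{g=-\gamma\}$, and is applied with $\gamma>0$. It presupposes that this set is nonempty, as does the comparator $x_\gamma$ used there. Our Assumption 4 keeps only this nonemptiness.

## 3. Main Results

For a margin $\gamma\in[0,\epsilon]$, put $h=g+\gamma$. Then $|h|\le D:=\epsilon+\max_{\mathcal B}|g|$ on $\mathcal B$. Fix $\beta\in(0,1)$ and $\delta\ge4H^2$, and set

$$\eta_t=t^{-\beta},\qquad \theta_t=\delta t^{-\beta},\qquad \mu_t=\frac1{\theta_t(t+1)}.$$

**Algorithm 1** (Algorithm 2 of [6], corrected). Start from $x_i(1)\in\mathcal B$ and $\lambda_i(1)\ge0$. In round $t$, each agent $i$ plays $x_i(t)$, forms $v_i(t)=\nabla f_{i,t}(x_i(t))+\lambda_i(t)\nabla g(x_i(t))$, and updates

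$$x_i(t+1)=\mathcal P_{\mathcal B}\Big(\sum_j a_{ij}(t)\big(x_j(t)-\eta_tv_j(t)\big)\Big),\tag{1}$$

$$\lambda_i(t+1)=\big[\lambda_i(t)+\mu_t\big(h(x_i(t))-\theta_t\lambda_i(t)\big)\big]_+.\tag{2}$$

**Remark 1.** *The two corrections are the positive part in (2) and the constant $\delta$, which is printed as $1$ in [6]. The argument in [6] needs both. It uses convexity of the Lagrangian in $x$, and it drops a term of its inequality (31) whose coefficient is positive when $\delta=1$. Section 4 shows that the theorem is false if either correction is omitted.*

*The second correction is only a choice of units. The printed step sizes are covered whenever $H\le1/2$. This can always be arranged by rescaling the constraints, which changes neither $\mathcal X$ nor the meaning of LTC.*

Constants in $\mathcal O(\cdot)$ may depend on $N,B,\xi,R,G,H,D,\epsilon,\beta,\delta$ and the initial multipliers. They never depend on $t$, $T$, $\gamma$ or the particular losses.

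### 3.1. $\mathcal O(T^{2/3})$ Regret with no Constraint Violation

Put $r_t=1/\mu_t-\theta_t=\delta t^{1-\beta}$, so that (2) reads

$$(r_t+\theta_t)\lambda_i(t+1)=\big[r_t\lambda_i(t)+h(x_i(t))\big]_+.\tag{3}$$

For a point $u\in\mathcal B$, define the potential and the longest link of round $t$ by

$$W_t=\sum_j\Big(\frac{\|x_j(t)-u\|^2}{2\eta_t}+\frac{\lambda_j(t)^2}{2\mu_t}\Big),\qquad \ell_t=\max_{i,j:\ a_{ij}(t)>0}\|x_i(t+1)-x_j(t)\|.$$

**Lemma 1.** *Under Assumptions 1–4, for every $u\in\mathcal B$,*

$$\sum_j\big[f_{j,t}(x_j(t))-f_{j,t}(u)\big]+\frac{\xi\ell_t^2}{4\eta_t}\le W_t-W_{t+1}+h(u)\sum_j\lambda_j(t)+e_t,\tag{4}$$

*where*

$$e_t=N\Big(2G^2\eta_t+\frac{D^2}{2r_t}+\frac{2R^2}{\eta_{t+1}}-\frac{2R^2}{\eta_t}\Big)=\mathcal O(t^{-\beta}+t^{\beta-1}).$$

**Proof.** Drop the index $t$, and mark time $t+1$ by a superscript $+$. The optimality condition for the projection (1) is

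$$\sum_j a_{ij}\langle x_j-\eta v_j-x_i^+,\;x_i^+-u\rangle\ge0.\tag{5}$$

Split each inner product into two parts:

$$\begin{aligned}
\langle x_j-x_i^+,x_i^+-u\rangle&=\tfrac12\|x_j-u\|^2-\tfrac12\|x_i^+-u\|^2-\tfrac12\|x_i^+-x_j\|^2,\\
-\eta\langle v_j,x_i^+-u\rangle&\le-\eta\langle v_j,x_j-u\rangle+\eta^2\|v_j\|^2+\tfrac14\|x_i^+-x_j\|^2.
\end{aligned}$$

Sum (5) over $i$ and divide by $\eta$. Double stochasticity and $\sum_{i,j}a_{ij}\|x_i^+-x_j\|^2\ge\xi\ell^2$ give

$$\sum_j\langle v_j,x_j-u\rangle+\frac{\xi\ell^2}{4\eta}\le\sum_j\Big(\frac{\|x_j-u\|^2-\|x_j^+-u\|^2}{2\eta}+\eta\|v_j\|^2\Big).\tag{6}$$

By convexity, $\lambda_j\ge0$ and $\theta\ge4H^2\eta$,

$$\langle v_j,x_j-u\rangle\ge f_j(x_j)-f_j(u)+\lambda_jh(x_j)-\lambda_jh(u),\qquad \eta\|v_j\|^2\le2G^2\eta+\tfrac\theta2\lambda_j^2.\tag{7}$$

Next, square (3), use $[a]_+^2\le a^2$, and divide by $2r$. Since $(r+\theta)^2/r\ge r+2\theta=(t+2)\theta\ge1/\mu^+$ and $r=1/\mu-\theta$, we get

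$$\tfrac\theta2\lambda_j^2-\lambda_jh(x_j)\le\frac{\lambda_j^2}{2\mu}-\frac{(\lambda_j^+)^2}{2\mu^+}+\frac{D^2}{2r}.\tag{8}$$

Insert (7) and then (8) into (6). Finally, changing the denominator of $\|x_j^+-u\|^2$ from $2\eta$ to $2\eta^+$ costs at most $2R^2(1/\eta^+-1/\eta)$ per agent. This gives (4). □

**Lemma 2.** *Under Assumptions 1 and 2, for all agents $i$ and $j$,*

$$\sum_{t=1}^T\|x_i(t)-x_j(t)\|\le2RB+2NB\sum_{t=1}^T\ell_t.$$

**Proof.** Let $t\le T-B+1$. Form an undirected graph on $\mathcal N\times\{t,\dots,t+B\}$ by joining $(m,\tau)$ to $(k,\tau+1)$ whenever $a_{km}(\tau)>0$. The positive diagonal connects all copies of each agent, so this graph is connected by Assumption 1(3).

Take a simple path from $(i,t)$ to $(j,t)$. It has at most $2N$ edges between levels $\tau$ and $\tau+1$, because level $\tau$ has $N$ vertices. The decisions at the two ends of such an edge are within $\ell_\tau$ of each other. Hence

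$$\|x_i(t)-x_j(t)\|\le2N(\ell_t+\dots+\ell_{t+B-1}).$$

Sum over these $t$. Fewer than $B$ rounds remain, and each contributes at most $2R$. □

**Theorem 1** ([6, Theorem 2], corrected as in Remark 1). *Under Assumptions 1–4, there are constants $c_0,c_1$ such that, for $T\ge c_0$ and $\gamma=c_1T^{-\beta/2}$, Algorithm 1 satisfies*

$$\sum_{t=1}^Tg(x_i(t))\le0\qquad\text{and}\qquad\mathrm{Reg}(i,T)\le\mathcal O\big(T^{\max\{\beta,1-\beta/2\}}\big)$$

*for every agent $i$. In particular LTC holds, and $\beta=2/3$ gives $\mathcal O(T^{2/3})$ regret.*

**Proof.** For any $\gamma\in[0,\epsilon]$, take $u=x^\star+(\gamma/\epsilon)(z-x^\star)\in\mathcal B$. Then $\|u-x^\star\|\le2R\gamma/\epsilon$. Convexity gives $h(u)\le0$, so the term containing $h(u)$ can be dropped from (4).

*Constraint.* The left side of (4) is at least $-2NGR$, so $W_{t+1}\le W_t+\mathcal O(1)$. Thus $W_t=\mathcal O(t)$, and $\lambda_i(t)^2\le2\mu_tW_t=\mathcal O(t^\beta)$. By (3) and $r_t\le r_{t+1}$,

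$$h(x_i(t))\le r_{t+1}\lambda_i(t+1)-r_t\lambda_i(t)+\theta_t\lambda_i(t+1).$$

Summing over $t$ gives

$$\sum_{t=1}^Tg(x_i(t))+\gamma T\le\Big(r_{T+1}+\sum_{t=1}^T\theta_t\Big)\max_{t\le T+1}\lambda_i(t).\tag{9}$$

The two factors on the right are $\mathcal O(T^{1-\beta})$ and $\mathcal O(T^{\beta/2})$. Their product is therefore at most $c_1T^{1-\beta/2}$, with $c_1$ independent of $\gamma$. Choose $\gamma=c_1T^{-\beta/2}$, which lies in $[0,\epsilon]$ for $T\ge c_0:=(c_1/\epsilon)^{2/\beta}$. This proves the first claim, and LTC follows from $g_s\le g$.

*Regret.* The losses are $G$-Lipschitz on $\mathcal B$, so

$$\mathrm{Reg}(i,T)\le\sum_{t=1}^T\sum_j\Big[f_{j,t}(x_j(t))-f_{j,t}(u)+G\|x_i(t)-x_j(t)\|+G\|u-x^\star\|\Big].$$

Apply Lemmas 1 and 2, and write $K=2GN^2B$:

$$\mathrm{Reg}(i,T)\le W_1+\sum_{t=1}^T\Big(e_t+K\ell_t-\frac{\xi\ell_t^2}{4\eta_t}\Big)+2NGR\Big(B+\frac{\gamma T}\epsilon\Big).\tag{10}$$

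Whatever the value of $\ell_t$, completing the square gives $K\ell_t-\xi\ell_t^2/(4\eta_t)\le K^2\eta_t/\xi$. Therefore, for every $\gamma\in[0,\epsilon]$,

$$\mathrm{Reg}(i,T)\le\mathcal O\big(T^\beta+T^{1-\beta}+\gamma T\big).\tag{11}$$

Substituting $\gamma=c_1T^{-\beta/2}$ completes the proof. □

**Remark 2.** *The argument also gives the fixed-step rate of [6, Theorem 1], though we do not track the explicit constants stated there. Inequalities (4), (9) and (10) use only the following properties of the step sizes:*

$$\eta_{t+1}\le\eta_t,\qquad\theta_t\ge4H^2\eta_t,\qquad0<r_t\le r_{t+1},\qquad1/\mu_{t+1}\le r_t+2\theta_t.$$

*For large $T$, they hold when $\eta_t=\mu_t=\eta$ is of order $T^{-1/2}$ and $\theta_t=\delta\eta$. Then $W_1=\mathcal O(\sqrt T)$ and $e_t=\mathcal O(T^{-1/2})$, so $W_t=\mathcal O(T)$ and $\lambda_i(t)=\mathcal O(T^{1/4})$. By (9), a margin of order $T^{-1/4}$ enforces LTC, and (10) gives $\mathcal O(T^{3/4})$ regret.*

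### 3.2. $\mathcal O(\sqrt T)$ Regret with no Constraint Violation

The proof of Theorem 1 discarded the term containing $h(u)$. Keeping it bounds the multipliers by a constant, which permits a smaller margin.

**Theorem 2.** *Under Assumptions 1–4, let $\beta=1/2$. There is a constant $c$ such that, for $T\ge(2c/\epsilon)^2$ and $\gamma=c/\sqrt T$, Algorithm 1 satisfies $\sum_{t\le T}g(x_i(t))\le0$ and $\mathrm{Reg}(i,T)\le\mathcal O(\sqrt T)$ for every agent $i$.*

**Proof.** Let $\gamma\le\epsilon/2$, and apply (4) with $u=z$. For a constant $C$,

$$W_{t+1}\le W_t+C-\frac\epsilon2\sum_j\lambda_j(t).$$

If $\sum_j\lambda_j(t)\ge2C/\epsilon$, then $W_{t+1}\le W_t$. Otherwise the definition of $W_t$ gives

$$W_{t+1}\le\frac{2NR^2}{\eta_t}+\frac{2C^2}{\epsilon^2\mu_t}+C=\mathcal O(\sqrt t).$$

By induction, $W_t=\mathcal O(\sqrt t)$, so $\lambda_i(t)^2\le2\mu_tW_t=\mathcal O(1)$. The right side of (9) is thus at most $c\sqrt T$, with $c$ independent of $\gamma$. Take $\gamma=c/\sqrt T$ in (9) and (11). □

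## 4. Examples

The following examples justify Remark 1 and are not used in the proofs above. Both have $N=d=1$ and $x(1)=\lambda(1)=0$, and both satisfy all the assumptions of [6] for small $\gamma$.

When the positive part in (2) is inactive or omitted, the update is $(t+1)\lambda(t+1)=t\lambda(t)+h(x(t))/\theta_t$. Hence

$$\eta_t\lambda(t)=\frac1{\delta t}\sum_{\tau<t}\Big(\frac\tau t\Big)^\beta h(x(\tau)).\tag{12}$$

**Example 1** ($\delta$ must be at least of order $H^2$). Let $\mathcal B=[-2,2]$, $f_t=0$ and $g(x)=H(|x-1|-\frac12)$, a maximum of two affine functions. Suppose that $0<\delta\le H^2/32$. This includes the printed value $\delta=1$ when $H=6$.

We claim that all iterates lie in $\{0,\pm2\}$, where $g\ge H/2$. First, $x(1)=x(2)=0$. If the claim holds up to time $t\ge2$, then the positive part has been inactive. By (12) and $(\tau/t)^\beta\ge\tau/t$,

$$\eta_t\lambda(t)\ge\frac{H(t-1)}{4\delta t}\ge\frac H{8\delta}.$$

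The next gradient step has length at least $H^2/(8\delta)\ge4$, so $x(t+1)=\pm2$. Thus $\sum_{t\le T}g(x(t))\ge HT/2$ for every $\beta$ and every $\gamma\ge0$. Moreover, the iterates alternate between $2$ and $-2$ from time $3$ on. The affine constraint $H(\frac12-x)$ therefore has sum $HT/2+\mathcal O(1)$, and LTC fails.

**Example 2** (the positive part is needed). Let $\mathcal B=[-3,3]$, $f_t(x)=x^2/2$ and $g(x)=|x-1|-2$, so that $x^\star=0$. Omit the positive part, fix any $\delta>0$, and let $\gamma\to0$ as $T\to\infty$.

Suppose that the regret is $o(T)$. Then $\sum_{t\le T}|x(t)|=o(T)$ by the Cauchy–Schwarz inequality. Since $|h(x)+1|\le|x|+\gamma$, formula (12) gives

$$\eta_t\lambda(t)=-\frac1{\delta(1+\beta)}+o(1)\qquad\text{uniformly for }T/2\le t<T.$$

Some $t$ in this range has $|x(t)|+|x(t+1)|=o(1)$. At that time the projection is inactive and $g'(x(t))=-1$, so $x(t+1)=(1-\eta_t)x(t)+\eta_t\lambda(t)$. This forces $\eta_t\lambda(t)=o(1)$, a contradiction. Hence the regret is not sublinear.

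## 5. Conclusions

Both halves of the theorem of Zhang and Yang follow from inequality (4). Its squared link term absorbs the disagreement between agents, and its potential bounds the multipliers, which in turn bound the violation. Evaluating the same inequality at a strictly feasible point improves the regret to $\mathcal O(\sqrt T)$. We have not optimized the network factor $K^2/\xi=4G^2N^4B^2/\xi$, and spectral information about a particular network may give a smaller one.
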